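\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\jxi}{\langle\xi\rangle}

\begin{document}

\title{The Sharp Cost of Localized Multi-Integral Controls\\
for Sobolev Type Fractional Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large controls must be to steer the linear fractional pseudo-parabolic equation of order $0<\alpha\le1$ from rest to within $\eps$ of a target. The controls act, directly or through time integrals, on a nonempty, non-dense open subset $\omega$ of a smooth bounded domain or of a box. For every nonzero finite combination of eigenfunctions, the cost is $\eps^{-\alpha/2+o(1)}$. For the worst target in the unit ball of $H^1_0$, the logarithm of the cost has order $\eps^{-1}\log(1/\eps)$, with a constant at least $(1+\alpha/2)\ell$, where $\ell$ is the largest distance to $\omega$. This constant is exact for every such $\omega$ in a box of any dimension, and in smooth domains when $\omega$ contains a neighbourhood of the boundary. Sharp limits on the accuracy of optimal multi-integral controls follow, and we work them out on an interval.
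\end{abstract}

\section{Introduction}

Equations of Sobolev type, in which an elliptic operator stands under the time derivative, include the filtration model of Barenblatt, Zheltov and Kochina \cite{BZK}. A fractional time derivative adds memory to such models \cite{FWZ,RSTT}. Debbouche and Torres \cite{DT} studied fractional equations of Sobolev type with several controls that enter through their time integrals, which they call multi-integral controls. Their control theorem asserts that a Lagrange problem has a solution when the controls range over a bounded set. Their example is a pseudo-parabolic equation with controls acting on the whole domain. In its linear version, bounded controls reach every sufficiently regular target exactly (see Section~\ref{sec:5}). We ask how much an optimal control can achieve when it acts on only part of the domain.

For equations of integer order, localized controls are known to be weak. Micu \cite{Micu} proved that the linearized Benjamin--Bona--Mahony equation on an interval is approximately, but not spectrally, controllable from the boundary. He also estimated the controls that cancel finitely many modes, which is the closest quantitative result we know. Related unique continuation results are in \cite{ZZ}. Chaves-Silva and Souza \cite{CS} proved that the Barenblatt--Zheltov--Kochina equation is not null controllable from a fixed proper subregion, while suitably moving regions do suffice. For fractional diffusion, see \cite{FY,Pandolfi} on approximate controllability and \cite{Lack} on the failure of null controllability.

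The cost of approximate controllability has been estimated for the heat equation \cite{FZ} and the wave equation \cite{LL}. There it is at most exponential in the frequency that has to be resolved, with a constant that is not identified. We know of no corresponding estimate for the pseudo-parabolic equation, even of integer order. Here we find the cost for
\begin{equation}
\label{eq:system}
{}^CD^\alpha_t[u-\Delta u]=\gamma\Delta u
+I^r\bigl[1_{\omega_1}\mathfrak u_1+\cdots+1_{\omega_k}\mathfrak u_k\bigr]
\ \text{ in }(0,a)\times\Omega,\qquad u|_{\partial\Omega}=0.
\end{equation}
The Caputo derivative ${}^CD^\alpha_t$ has order $0<\alpha\le1$, the real constant $\gamma$ is nonzero, and $I^r$ is the Riemann--Liouville time integral of order $r\ge0$. The multi-integral controls of \cite{DT} correspond to $r=1$. The classical equation corresponds to $\alpha=1$, $r=0$, $\gamma>0$.

Let $\Omega$ be a smooth bounded domain or a box, let $\omega=\bigcup_j\omega_j$ be open and nonempty, and suppose that the largest distance $\ell$ from a point of $\Omega$ to $\omega$ is positive. We prove two laws for the cost of reaching a target from rest, up to an error $\eps$ in $L^2$.
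\begin{itemize}
\item Each nonzero finite combination of eigenfunctions costs $\eps^{-\alpha/2+o(1)}$. The exponent does not depend on the dimension, the time horizon or $\omega$.
\item The worst target in the unit ball of $H^1_0(\Omega)$ costs at least
\begin{equation}
\label{eq:law}
\exp\left[\left(\Bigl(1+\frac\alpha2\Bigr)\ell+o(1)\right)\frac1\eps\log\frac1\eps\right].
\end{equation}
An upper bound of the same form always holds, with some constant. The cost equals \eqref{eq:law} if $\Omega$ is a box, or if $\omega$ contains a neighbourhood of the boundary.
\end{itemize}
Thus the exponent in \eqref{eq:law} carries a logarithm that is absent for heat and waves. In a box its constant depends on $\omega$ only through $\ell$, with no condition on rays.

The proofs use the moment method, as in \cite{Micu}, and the Lebeau--Robbiano spectral inequality \cite{LR,LZ}. Our test functions come from the wave functional calculus of \cite{CGT}. Lower bounds in terms of $\ell$ appear in Miller's work on the heat equation in small time \cite{Miller}. The main new step is the multiplier estimate of Lemma~\ref{lem:multiplier}, which gives the exact constant in the upper bound.

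Section~\ref{sec:2} fixes the setting and recalls the tools. Section~\ref{sec:3} proves the power law (Theorem~\ref{thm:power}), the general bounds for Sobolev targets (Theorem~\ref{thm:general}) and the exactness of the constant (Theorem~\ref{thm:sharp}). Section~\ref{sec:4} draws the consequences for optimal controls, and Section~\ref{sec:5} returns to the example of \cite{DT}.

\section{Preliminaries}
\label{sec:2}

The following assumptions are in force in Sections~\ref{sec:2}--\ref{sec:4}.
\begin{itemize}
\item[($H_1$)] $\Omega\subset\mathbb R^d$ is a bounded connected open set with $C^\infty$ boundary, or a box, that is, a product of bounded open intervals.
\item[($H_2$)] $a>0$, $\gamma\in\mathbb R\setminus\{0\}$, $0<\alpha\le1$, $r\ge0$ and $1\le p\le\infty$. With $\beta=\alpha+r$, we have $p\beta>1$.
\item[($H_3$)] The sets $\omega_j\subset\Omega$ are open, and $\omega=\bigcup_{j=1}^k\omega_j$ is nonempty and not dense in $\Omega$.
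\end{itemize}
We measure distances along paths in $\Omega$ and put
$$
\ell=\sup_{x\in\Omega}\dist(x,\omega)\in(0,\infty).
$$

Let $X=L^2(\Omega)$, with norm $\|\cdot\|$ and scalar product $(\cdot,\cdot)$. For $O\subset\Omega$, let $X_O$ consist of the functions that vanish almost everywhere outside $O$. Put
$$
L=I-\Delta,\qquad D(L)=H^2(\Omega)\cap H^1_0(\Omega),\qquad K=L^{-1},\qquad A=\gamma\Delta L^{-1}=\gamma(K-I).
$$
Then $\|K\|\le1$ and $\|A\|\le|\gamma|$. Let $(w_n)$ be an orthonormal basis with $Lw_n=\lambda_n^2w_n$, $\lambda_n\ge1$. We call $\lambda_n$ the frequency of $w_n$. The orthogonal projection $\Pi_\Lambda$ onto the frequencies $\lambda_n\le\Lambda$ has rank $O(\Lambda^d)$, by Weyl's law. For $s>0$ we write $\|z\|_{(s)}=\|L^{s/2}z\|$, so that $\|\cdot\|_{(1)}$ is the norm of $H^1_0(\Omega)$. We also write $\sinc t=(\sin t)/t$.

The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on $\eps$, on $\Lambda$, on the integers $n$ and $N$, or on the control.

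\begin{definition}
Let $\mathfrak u_j\in L^p(0,a;X)$ and $v=\sum_j1_{\omega_j}\mathfrak u_j$. The mild solution of \eqref{eq:system} is
\begin{equation}
\label{eq:mild}
u(t)=E_{\alpha,1}(t^\alpha A)u(0)+\int_0^t\tau^{\beta-1}E_{\alpha,\beta}(\tau^\alpha A)Kv(t-\tau)\,d\tau,
\end{equation}
where $E_{\alpha,\beta}(x)=\sum_{n\ge0}x^n/\Gamma(\alpha n+\beta)$. We denote the integral at $t=a$ by $\Phi v$.
\end{definition}

Expanding the Mittag-Leffler function gives
\begin{equation}
\label{eq:series}
\Phi v=\sum_{n\ge0}A^nKm_n(v),\qquad
m_n(v)=\frac1{\Gamma(\alpha n+\beta)}\int_0^at^{\alpha n+\beta-1}v(a-t)\,dt\in X_\omega .
\end{equation}
H\"older's inequality and Stirling's formula give $\|m_n(v)\|\le C^{n+1}(n!)^{-\alpha}\|v\|_{L^p}$. Since $n!\ge N!\,(n-N)!$ for $n\ge N$, it follows that
\begin{equation}
\label{eq:tail}
\sum_{n\ge N}(2|\gamma|)^n\|m_n(v)\|\le C^NN^{-\alpha N}\|v\|_{L^p},\qquad N\ge1.
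\end{equation}

\begin{definition}
For $z\in X$, $\eps>0$ and $s>0$, the cost of $z$ and the uniform cost are
$$
\Cost(z,\eps)=\inf\bigl\{\|v\|_{L^p}:v\in L^p(0,a;X_\omega),\ \|\Phi v-z\|\le\eps\bigr\},
\qquad
\Cost_s(\eps)=\sup_{\|z\|_{(s)}\le1}\Cost(z,\eps).
$$
\end{definition}

\begin{remark}
\label{rem:reduction}
These definitions cover the following situations.
\begin{itemize}
\item[(i)] We have $\|v(t)\|\le\sum_j\|\mathfrak u_j(t)\|$. Conversely, splitting $\omega$ into disjoint subsets of the $\omega_j$ shows that every $v$ with values in $X_\omega$ comes from controls with $\|\mathfrak u_j(t)\|\le\|v(t)\|$. So measuring the $\mathfrak u_j$ instead of $v$ changes the cost by a factor of at most $k$.
\item[(ii)] To steer $u(0)$ towards a state $u_d$ at time $a$, take $z=u_d-E_{\alpha,1}(a^\alpha A)u(0)$. The function $E_{\alpha,1}$ is positive on $\mathbb R$. Hence, if $u_d=0$ and $u(0)$ is a nonzero finite combination of eigenfunctions, so is $z$.
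\item[(iii)] For $r=1$, the integral in \eqref{eq:mild} is the control term of \cite[Section~4]{DT} with $\mathcal B_j=1_{\omega_j}$. When the nonlinearities $f$ and $h$ of that paper vanish, its fractional nonlocal condition changes only the first term of \eqref{eq:mild}, and hence only $z$.
\end{itemize}
\end{remark}

\begin{lemma}[See \cite{LR,LZ}, and \cite{AEWZ} for domains including boxes]
\label{lem:LR}
Let $O\subset\Omega$ be open and nonempty. Then $\|\Pi_\Lambda z\|\le Ce^{C\Lambda}\|\Pi_\Lambda z\|_{L^2(O)}$ for all $z\in X$ and $\Lambda\ge1$. Equivalently, for each $z\in X$ there is $f\in X_O$ with $\Pi_\Lambda f=\Pi_\Lambda z$ and $\|f\|\le Ce^{C\Lambda}\|z\|$.
\end{lemma}

\begin{lemma}[Finite propagation speed; see \cite{CGT,Sikora}]
\label{lem:wave}
Let $B\subset\Omega$ be a ball with $\dist(B,\omega)>R$, and let $g\in X_B$. Then $\cos(t\sqrt L)g$ vanishes on $\omega$ for $|t|\le R$. Consequently, so does $m(\sqrt L)g$, whenever $m(\lambda)=\int_{-R}^R\rho(t)\cos(t\lambda)\,dt$ with $\rho\in L^1(-R,R)$.
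\end{lemma}

Such a ball exists for every $0<R<\ell$.

\begin{lemma}[See {\cite[10.9.4, 10.14.1, 10.14.4, 10.19.8]{NIST}}]
\label{lem:bessel}
For $\mu\ge1$ and $x>0$, the function $x^{-\mu}J_\mu(x)$, where $J_\mu$ is the Bessel function, is a constant multiple of $\int_{-1}^1(1-t^2)^{\mu-1/2}\cos(xt)\,dt$. Moreover,
$$
|J_\mu(x)|\le\min\Bigl\{1,\frac{(x/2)^\mu}{\Gamma(\mu+1)}\Bigr\},
$$
and $\mu^{1/3}J_\mu(\mu)$ has a positive limit as $\mu\to\infty$.
\end{lemma}

\section{Main results}
\label{sec:3}

We begin with individual targets.

\begin{theorem}
\label{thm:power}
Assume $(H_1)$--$(H_3)$, and let $z\ne0$ be a finite linear combination of the $w_n$. Then, as $\eps\to0$,
$$
\log\Cost(z,\eps)=\frac\alpha2\log\frac1\eps+O\left(\frac{\log(1/\eps)}{\log\log(1/\eps)}\right).
$$
\end{theorem}

The proof rests on three lemmas. The first identifies directions in which the controls have almost no effect.

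\begin{lemma}
\label{lem:invisible}
If $N\ge1$ and $\psi\in D(L^N)$ vanishes on $\omega$, then
$$
|(\Phi v,L^N\psi)|\le C^NN^{-\alpha N}\|v\|_{L^p}\|\psi\|
\qquad\text{for all }v\in L^p(0,a;X_\omega).
$$
\end{lemma}

\begin{proof}
Since $A=\gamma(K-I)$,
$$
(A^nKm_n(v),L^N\psi)=\gamma^n\sum_{j=0}^n\binom nj(-1)^{n-j}\bigl(m_n(v),L^{N-j-1}\psi\bigr).
$$
For $j<N$, the operator $L^{N-j-1}$ is differential, so $L^{N-j-1}\psi$ vanishes on the open set $\omega$ and the term is zero. For $j\ge N$, we have $\|L^{N-j-1}\psi\|\le\|\psi\|$. The expression therefore vanishes for $n<N$, and its modulus is at most $(2|\gamma|)^n\|m_n(v)\|\|\psi\|$ otherwise. Now use \eqref{eq:series} and \eqref{eq:tail}.
\end{proof}

\begin{lemma}
\label{lem:moments}
Let $f_1,\ldots,f_N\in X_\omega$ and $F=\max_j\|f_j\|$. There is $v\in L^\infty(0,a;X_\omega)$ with
$$
\|v\|_{L^\infty}\le C^NN^{\alpha N}F,\qquad
\Bigl\|\Phi v-\sum_{j=1}^NK^jf_j\Bigr\|\le C^NN^{-3N}F .
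$$
\end{lemma}

\begin{proof}
Expanding $K^{j-1}=(I+A/\gamma)^{j-1}$, we obtain
$$
\sum_{j=1}^NK^jf_j=\sum_{n<N}A^nKg_n,\qquad g_n\in X_\omega,\quad\|g_n\|\le C^NF.
$$
Fix an integer $q\ge1+3/\alpha$, and put $b=r/\alpha$ and $b'=\lceil b\rceil$. Let $P_l(x)=\sum_jc_{l,j}x^j$ be the orthonormal Legendre polynomials on $(0,1)$. They satisfy $\|P_l\|_\infty=\sqrt{2l+1}$ and
$$
|c_{l,j}|=\sqrt{2l+1}\binom lj\binom{l+j}j\le\sqrt{2l+1}\,8^l.
$$
For $n<N$, define
$$
\theta_n(x)=x^{b'-b}\sum_{l<qN+b'}c_{l,n+b'}P_l(x).
$$
Then $\|\theta_n\|_\infty\le C^N$. Integrating a polynomial of degree less than $qN+b'$ against the last sum returns its coefficient of $x^{n+b'}$. Hence $\int_0^1x^{j+b}\theta_n(x)\,dx=\delta_{jn}$ for $0\le j<qN$. Set
$$
v(a-t)=\sum_{n<N}\alpha\,a^{-\alpha n-\beta}\,\Gamma(\alpha n+\beta)\,\theta_n\bigl((t/a)^\alpha\bigr)g_n .
$$
Stirling's formula gives the bound on $v$. The substitution $x=(t/a)^\alpha$ shows that $m_n(v)=g_n$ for $n<N$ and $m_n(v)=0$ for $N\le n<qN$. By \eqref{eq:tail}, the error is at most
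$$
C^NN^{-\alpha qN}\|v\|_{L^\infty}\le C^NN^{-\alpha(q-1)N}F\le C^NN^{-3N}F. \qedhere
$$
\end{proof}

\begin{lemma}
\label{lem:jackson}
There is a constant $C_0\ge1$ with the following property. For all $N\ge1$ and $z\in D(L^N)$, some $v\in L^\infty(0,a;X_\omega)$ satisfies
$$
\|v\|_{L^\infty}\le C_0^NN^{\alpha N}\|L^Nz\|,\qquad
\|\Phi v-z\|\le C_0^NN^{-2N}\|L^Nz\|.
$$
\end{lemma}

\begin{proof}
Lemma~\ref{lem:LR} with $\Lambda=N$ gives $f\in X_\omega$ such that $\Pi_Nf=\Pi_NL^Nz$ and $\|f\|\le C^N\|L^Nz\|$. Then
$$
\|K^Nf-z\|=\|K^N(I-\Pi_N)(f-L^Nz)\|\le C^NN^{-2N}\|L^Nz\|.
$$
Apply Lemma~\ref{lem:moments} with $f_N=f$ and $f_j=0$ for $j<N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
In this proof the constants may depend on $z$. We have $\|L^Nz\|\le C^N$. So Lemma~\ref{lem:jackson} gives controls of norm at most $C^NN^{\alpha N}$, with error at most $C_1^NN^{-2N}$. Let $N$ be the least integer with $C_1^NN^{-2N}\le\eps$. Then
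\begin{equation}
\label{eq:N}
\log\frac1\eps=2N\log N+O(N),\qquad N=O\left(\frac{\log(1/\eps)}{\log\log(1/\eps)}\right).
\end{equation}
The upper bound follows from $\log\Cost(z,\eps)\le\alpha N\log N+O(N)$.

For the lower bound, fix $0<R<\ell$ and a ball $B$ as in Lemma~\ref{lem:wave}. Fix $\Lambda_0$ with $\Pi_{\Lambda_0}z=z$, and $j$ with $(z,w_j)\ne0$. By Lemma~\ref{lem:LR}, there is $g\in X_B$ with $\Pi_{\Lambda_0}g=w_j$. Put
$$
m(\lambda)=\sinc^{2N}\Bigl(\frac{R\lambda}{2N}\Bigr),\qquad\psi=m(\sqrt L)g.
$$
The function $m$ is the Fourier transform of an even probability density supported in $[-R,R]$, so $\psi$ vanishes on $\omega$. Also $\|\psi\|\le\|g\|$ and $\|L^N\psi\|\le(2N/R)^{2N}\|g\|$. Since $m(\lambda_j)\to1$, there is $c_0>0$ such that
$$
|(z,L^N\psi)|=\lambda_j^{2N}m(\lambda_j)|(z,w_j)|\ge c_0
$$
for all large $N$. If $\|\Phi v-z\|\le\eps$, then Lemma~\ref{lem:invisible} yields
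$$
c_0\le\eps\,C_2^NN^{2N}+C^NN^{-\alpha N}\|v\|_{L^p}.
$$
Take the largest $N$ with $\eps\,C_2^NN^{2N}\le c_0/2$. It satisfies \eqref{eq:N}, and $\log\|v\|_{L^p}\ge\alpha N\log N-O(N)$.
\end{proof}

We turn to targets of finite smoothness. Write
$$
H_s(\eps)=\eps^{-1/s}\log\bigl(\eps^{-1/s}\bigr).
$$

\begin{theorem}
\label{thm:general}
Assume $(H_1)$--$(H_3)$. For every $s>0$,
$$
\Bigl(1+\frac\alpha2\Bigr)\ell\le\liminf_{\eps\to0}\frac{\log\Cost_s(\eps)}{H_s(\eps)}
\le\limsup_{\eps\to0}\frac{\log\Cost_s(\eps)}{H_s(\eps)}<\infty .
$$
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\|z\|_{(s)}\le1$ and $\Lambda=(2/\eps)^{1/s}$. Then $\|z-\Pi_\Lambda z\|\le\eps/2$ and $\|L^N\Pi_\Lambda z\|\le\Lambda^{2N}$. Apply Lemma~\ref{lem:jackson} to $\Pi_\Lambda z$ with $N=\lceil(eC_0)^{1/2}\Lambda\rceil$. The error is at most $e^{-N}$, which is less than $\eps/2$ for small $\eps$. The control has norm $\exp(O(\Lambda\log\Lambda))$.

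\emph{Lower bound.} Fix $0<R<\ell$, a ball $B$ as in Lemma~\ref{lem:wave}, and $0<\eta<1/4$. Put
$$
\Lambda=\eps^{-1/s},\qquad\Lambda'=(1-\eta)\Lambda,\qquad\tau_0=(1-2\eta)\Lambda.
$$
Fix $\chi\in C_c^\infty(B)$ with $\|\chi\|=1$, and let $g(x)=\chi(x)\cos(\tau_0x_1)$. Then $\|g\|\le1$, $\|g\|^2\to1/2$, and $\|(L-\tau_0^2)^jg\|=O(\Lambda^j)$ for each fixed $j$. Outside the window $[(1-3\eta)\Lambda,\Lambda']$, frequencies satisfy $|\lambda^2-\tau_0^2|\ge c\Lambda^2$. So the part of $g$ outside this window has norm $O(\Lambda^{-j})$ for every $j$. By Weyl's law, some basis function $w$, with frequency $\tau$ in the window, satisfies $|(g,w)|\ge c\Lambda^{-d/2}$.

Let $\mu=R\tau$ and $N=\lfloor\mu/2\rfloor$, and define
$$
m(\lambda)=(\tau/\lambda)^\mu J_\mu(R\lambda),\qquad
\psi=m(\sqrt L)g,\qquad\varphi=\tau^{-2N}L^N\psi .
$$
By Lemmas~\ref{lem:wave} and~\ref{lem:bessel}, $\psi$ vanishes on $\omega$ and
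$$
\|\psi\|\le\frac{(\mu/2)^\mu}{\Gamma(\mu+1)}\le(e/2)^\mu,\qquad
\|\varphi\|\ge|(\varphi,w)|=J_\mu(\mu)|(g,w)|\ge c\Lambda^{-1/3-d/2}.
$$
For $\lambda\ge\tau$, we have $|(\lambda/\tau)^{2N}m(\lambda)|\le1$. Therefore
$$
\|(I-\Pi_{\Lambda'})\varphi\|\le\|(I-\Pi_{\Lambda'})g\|=o(\|\varphi\|).
$$
Choose the target $z=(\Lambda')^{-s}\Pi_{\Lambda'}\varphi/\|\varphi\|$. It satisfies
$$
\|z\|_{(s)}\le1,\qquad(z,\varphi)=(1-o(1))(1-\eta)^{-s}\eps\|\varphi\|.
$$
If $\|\Phi v-z\|\le\eps$ and $\eps$ is small, then $(\Phi v,\varphi)\ge c\eps\|\varphi\|\ge\Lambda^{-C}$. On the other hand, Lemma~\ref{lem:invisible} gives
$$
(\Phi v,\varphi)\le C^N\tau^{-2N}N^{-\alpha N}\|v\|_{L^p}.
$$
Both $\tau$ and $N$ are comparable to $\Lambda$, so
$$
\log\|v\|_{L^p}\ge(2+\alpha)N\log\Lambda-O(\Lambda)
\ge\Bigl(1+\frac\alpha2\Bigr)(1-3\eta)R\,\Lambda\log\Lambda-O(\Lambda).
$$
Let $\eps\to0$, and then $\eta\to0$ and $R\to\ell$.
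\end{proof}

The lower bound of Theorem~\ref{thm:general} cannot be improved.

\begin{theorem}
\label{thm:sharp}
Assume $(H_1)$--$(H_3)$, and suppose that $\Omega$ is a box or that $\Omega\setminus\omega$ is compact. Then, for every $s>0$,
$$
\lim_{\eps\to0}\frac{\log\Cost_s(\eps)}{H_s(\eps)}=\Bigl(1+\frac\alpha2\Bigr)\ell .
$$
\end{theorem}

We must resolve the frequency $\Lambda$ with only about $\ell\Lambda/2$ powers of $K$. Lemma~\ref{lem:jackson} is not precise enough for this, and the next two lemmas replace it. We write $\jxi=(1+|\xi|^2)^{1/2}$.

\begin{lemma}
\label{lem:multiplier}
Let $R,\kappa>0$ and $N\ge1$. There are a function $W:\mathbb R^d\to\mathbb C$ and a polynomial $P(y,\xi)$ such that
\begin{equation}
\label{eq:multiplier}
\bigl|W(\xi)e^{-iy\cdot\xi}-\jxi^{-2N}P(y,\xi)\bigr|\le4N+1
\qquad\text{for all }\xi,y\in\mathbb R^d\text{ with }|y|\le R.
\end{equation}
Moreover, if $\jxi<\kappa$, then $W(\xi)$ is real and
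\begin{equation}
\label{eq:weight}
W(\xi)\ge\exp\left[\Bigl(\frac{2N}\kappa-R\Bigr)\sqrt{\kappa^2-\jxi^2}\right].
\end{equation}
\end{lemma}

\begin{proof}
For $-R\le b\le R$ and $|\zeta|\le1$, $\zeta\ne\pm i$, let
$$
G(\zeta,b)=\exp\left[-\kappa\,\frac{R(1-\zeta^2)+2ib\zeta}{1+\zeta^2}\right].
$$
The fraction equals
$$
\frac{R+b}2\cdot\frac{1+i\zeta}{1-i\zeta}+\frac{R-b}2\cdot\frac{1-i\zeta}{1+i\zeta},
$$
whose real part is nonnegative. Hence $|G|\le1$, and the Taylor coefficients in $G=\sum_jG_j(b)\zeta^j$ satisfy $|G_j(b)|\le1$. Since $G$ is a power series in $\zeta^2$ and $b\zeta$, each $G_j$ is a linear combination of the monomials $b^j,b^{j-2},\ldots$.

Put $n=2N$. The function $G-\sum_{j<n}G_j\zeta^j$ is bounded by $n+1$ and vanishes to order $n$ at the origin. By the Schwarz lemma, it is bounded by $(n+1)|\zeta|^n$. Also $|\sum_{j<n}G_j\zeta^{n-j}|\le n$. Therefore
\begin{equation}
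\label{eq:laurent}
\Bigl|\zeta^{-n}G(\zeta,b)-\sum_{j<n}G_j(b)\bigl(\zeta^{j-n}+\zeta^{n-j}\bigr)\Bigr|\le2n+1
\end{equation}
for $0<|\zeta|<1$. By continuity, this also holds for $|\zeta|=1$, $\zeta\ne\pm i$.

Given $\xi$ and $y$, let $\lambda=\jxi$ and $b=y\cdot\xi/\lambda\in[-R,R]$. Define $\zeta$ by
$$
\zeta+\zeta^{-1}=2\kappa/\lambda,\qquad|\zeta|\le1,\qquad\operatorname{Im}\zeta\ge0.
$$
Then $\zeta\ne0,\pm i$. Put
$$
\sigma=\kappa\,\frac{1-\zeta^2}{1+\zeta^2},\qquad W(\xi)=\zeta^{-n}e^{-R\sigma}.
$$
These quantities do not depend on $y$. Since $2\kappa\zeta/(1+\zeta^2)=\lambda$, we have $\zeta^{-n}G(\zeta,b)=W(\xi)e^{-iy\cdot\xi}$.

Next, $\zeta^l+\zeta^{-l}=2T_l(\kappa/\lambda)$, where $T_l$ is the Chebyshev polynomial. So the sum in \eqref{eq:laurent} equals $\lambda^{-n}P(y,\xi)$, where
$$
P(y,\xi)=2\sum_{j<n}\Bigl[\lambda^jG_j\Bigl(\frac{y\cdot\xi}\lambda\Bigr)\Bigr]
\Bigl[\lambda^{n-j}T_{n-j}\Bigl(\frac\kappa\lambda\Bigr)\Bigr].
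$$
By the parities of $G_j$ and $T_{n-j}$, both brackets are polynomials in $y\cdot\xi$ and $\lambda^2=1+|\xi|^2$. This proves \eqref{eq:multiplier}.

If $\lambda<\kappa$, then $0<\zeta<1$, $\sigma=\sqrt{\kappa^2-\lambda^2}$ and $-\log\zeta=\operatorname{artanh}(\sigma/\kappa)\ge\sigma/\kappa$. This proves \eqref{eq:weight}.
\end{proof}

\begin{remark}
The symmetrization in \eqref{eq:laurent} is the classical construction of Faber polynomials for an interval. For $\kappa=2N/R$ and $\jxi<\kappa$, the function $1/W$ is Kapteyn's majorant of $J_{2N}(R\jxi)$ \cite[\S10.14]{NIST}. This explains why the upper bound will match the one-sided estimate obtained above from Bessel functions.
\end{remark}

\begin{lemma}
\label{lem:torus}
Let $\mathbb T$ be a flat rectangular torus, with $L=I-\Delta$ on $\mathbb T$. Let $O\subset\mathbb T$ be open and nonempty, let $R>\max_{x\in\mathbb T}\dist(x,O)$, and let $0<\eta<1$. For $\Lambda$ large enough, put $N=\lceil(1+\eta)^2R\Lambda/2\rceil$. Then, for every real trigonometric polynomial $z$ with frequencies $\jxi\le\Lambda$, there is a real $f\in L^2(\mathbb T)$, supported in $O$, with
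$$
\|L^{-N}f-z\|\le e^{-c\Lambda}\|z\|,\qquad\|f\|\le(CN)^{2N}\|z\|.
$$
The norms are those of $L^2(\mathbb T)$, and the constants do not depend on $z$.
\end{lemma}

\begin{proof}
We write $\widehat g(\xi)=\int_{\mathbb T}g(x)e^{-ix\cdot\xi}\,dx$ for $\xi$ in the dual lattice. Finitely many balls of radius $R$, with centres $x_j\in O$, cover $\mathbb T$. So there are Borel sets $Q_j\subset\{y\in\mathbb R^d:|y|\le R\}$ such that the sets $x_j+Q_j$ project bijectively onto the parts of a partition of $\mathbb T$. Fix $0<\delta\le\eta R/2$ so small that every cube $x_j+[-\delta,\delta]^d$ lies in $O$.

Let $S$ be the function on $\mathbb T$ with
$$
\widehat S(\xi)=h(\xi)^{2N+1},\qquad h(\xi)=\prod_{l=1}^d\sinc\Bigl(\frac{\delta\xi_l}{2N+1}\Bigr).
$$
It is the periodization of a probability density supported in $[-\delta,\delta]^d$. From $|\sinc t|\le\min\{1,1/|t|\}$, we get $\jxi|h(\xi)|\le CN$ and $\|h\|_{\ell^2}\le CN^{d/2}$. Hence
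\begin{equation}
\label{eq:spline}
\|\widehat S\|_{\ell^2}\le CN^{d/2},\qquad\|\jxi^{2N}\widehat S\|_{\ell^2}\le(CN)^{2N}.
\end{equation}
Now let $\jxi\le\Lambda$. Since $2N+1\ge R\Lambda$, and $\sinc t\ge e^{-t^2}$ for $|t|\le1$, we have
$$
\widehat S(\xi)\ge e^{-\delta^2\Lambda/R}\ge e^{-\eta^2R\Lambda/4}.
$$
Take $W$ and $P$ from Lemma~\ref{lem:multiplier}, with $\kappa=(1+\eta)\Lambda$. Then $2N/\kappa-R\ge\eta R$ and $\sqrt{\kappa^2-\jxi^2}\ge\eta\Lambda$, so $W(\xi)\ge e^{\eta^2R\Lambda}$.

Define $g$ by $\widehat g=\widehat z/(W\widehat S)$ for $\jxi\le\Lambda$, and $\widehat g=0$ otherwise. The last two estimates give
\begin{equation}
\label{eq:g}
\|g\|_{L^1}\le Ce^{-3\eta^2R\Lambda/4}\|z\|.
\end{equation}
For every $\xi$ in the dual lattice,
$$
\widehat z(\xi)=\widehat S(\xi)W(\xi)\widehat g(\xi)
=\widehat S(\xi)\sum_je^{-ix_j\cdot\xi}\int_{Q_j}g(x_j+y)W(\xi)e^{-iy\cdot\xi}\,dy .
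$$
Define a distribution $f$ by
$$
\widehat f(\xi)=\widehat S(\xi)\sum_je^{-ix_j\cdot\xi}\int_{Q_j}g(x_j+y)P(y,\xi)\,dy .
$$
Each integral is a polynomial in $\xi$. Thus $f$ is a finite combination of derivatives of the functions $S(\cdot-x_j)$, and is supported in $O$. By \eqref{eq:multiplier},
$$
\bigl|\widehat z(\xi)-\jxi^{-2N}\widehat f(\xi)\bigr|\le(4N+1)\|g\|_{L^1}|\widehat S(\xi)|.
$$
Parseval's identity, \eqref{eq:spline} and \eqref{eq:g} give the first assertion. Multiplying the last inequality by $\jxi^{2N}$, we obtain in the same way
$$
\|f\|\le\Lambda^{2N}\|z\|+(CN)^{2N}\|z\|.
$$
Since $\Lambda\le CN$, the second assertion follows. Finally, replace $f$ by its real part.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Theorem~\ref{thm:general}, only the upper bound is needed. Fix $R>\ell$ and $0<\eta<1$, and put
$$
\Lambda=\Bigl(\frac{1+2\eta}\eps\Bigr)^{1/s},\qquad N=\bigl\lceil(1+\eta)^3R\Lambda/2\bigr\rceil .
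$$
Let $\|z\|_{(s)}\le1$ and $z'=\Pi_\Lambda z$, so that $\|z-z'\|\le\Lambda^{-s}$. We claim that, for small $\eps$ and uniformly in $z$, there are $f_1,f_N\in X_\omega$ with
\begin{equation}
\label{eq:claim}
\|f_1\|+\|f_N\|\le(CN)^{2N},\qquad
\|Kf_1+K^Nf_N-z'\|\le\eta\Lambda^{-s}+e^{-c\Lambda}.
\end{equation}
Granting this, Lemma~\ref{lem:moments} gives a control $v$ with $\|v\|_{L^\infty}\le C^NN^{(2+\alpha)N}$ and
$$
\|\Phi v-z\|\le(1+\eta)\Lambda^{-s}+e^{-c\Lambda}+C^NN^{-N}\le\eps
$$
for small $\eps$. Hence
$$
\limsup_{\eps\to0}\frac{\log\Cost_s(\eps)}{H_s(\eps)}\le\Bigl(1+\frac\alpha2\Bigr)R(1+\eta)^3(1+2\eta)^{1/s},
$$
and the theorem follows on letting $\eta\to0$ and $R\to\ell$. It remains to prove \eqref{eq:claim}. In both cases we use Lemma~\ref{lem:torus} with $(1+\eta)\Lambda$ in place of $\Lambda$.

\emph{Case 1: $\Omega$ is a box.} Write $\Omega=\prod_l(0,b_l)$ and $\mathbb T=\prod_l(\mathbb R/2b_l\mathbb Z)$. Let $O$ be the union of the images of $\omega$ under all changes of sign of the coordinates. Every point of $\mathbb T$ is within distance $\ell$ of $O$. The extension of $z'$ that is odd in each variable is a trigonometric polynomial with $\jxi\le\Lambda$. Let $f$ be given by Lemma~\ref{lem:torus} for this extension. The orthogonal projection onto functions that are odd in each variable commutes with $L$, fixes the extension of $z'$, and preserves the property of being supported in $O$. Let $f_N$ be the restriction to $\Omega$ of the projection of $f$, and let $f_1=0$. Then \eqref{eq:claim} holds.

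\emph{Case 2: $\Sigma=\Omega\setminus\omega$ is compact.} Place $\overline\Omega$ in the interior of a fundamental cube of a torus $\mathbb T$, and let $O=\mathbb T\setminus\Sigma$. Again every point is within distance $\ell$ of $O$. Fix $\chi\in C^\infty_c(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on an open neighbourhood $U$ of $\Sigma$. Fix an integer $j$ with $2j-1\ge s$ and $2(1+\eta)^{-2j}\le\eta$. The commutator $[L^j,\chi]$ has order $2j-1$, so elliptic regularity gives, for large $\Lambda$,
$$
\|L^j(\chi z')\|\le\|L^jz'\|+C\|z'\|_{(2j-1)}\le2\Lambda^{2j-s}.
$$
Let $z''$ be the truncation of the Fourier series of $\chi z'$ to $\jxi\le(1+\eta)\Lambda$. Then $\|z''\|\le1$ and $\|z''-\chi z'\|\le\eta\Lambda^{-s}$. Apply Lemma~\ref{lem:torus} to $z''$ and put $Y=L^{-N}f$ on $\mathbb T$. Then $L^NY$ vanishes on $\Sigma$, and
$$
\|Y-\chi z'\|\le\eta\Lambda^{-s}+e^{-c\Lambda},\qquad\|Y\|\le2,\qquad\|L^NY\|\le(CN)^{2N}.
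$$
H\"older's inequality for the Fourier coefficients gives $\|\partial^\nu Y\|\le2(CN)^{|\nu|}$ for $|\nu|\le2N$.

By \cite[Theorem~1.4.2]{Hormander}, there is a cutoff $\chi_N\in C_c^\infty(U)$, with $0\le\chi_N\le1$ and $\chi_N=1$ near $\Sigma$, such that $|\partial^\nu\chi_N|\le(CN)^{|\nu|}$ for $|\nu|\le2N$. Then $\chi_NY\in D(L^N)$ and $(1-\chi_N)z'\in D(L)$ on $\Omega$. Put
$$
f_N=L^N(\chi_NY),\qquad f_1=L\bigl((1-\chi_N)z'\bigr).
$$
Both functions vanish on $\Sigma$, so they belong to $X_\omega$. The Leibniz rule writes $f_N$ as a sum of at most $(4d+4)^N$ terms, each of norm at most $2(CN)^{2N}$. It also gives $\|f_1\|\le CN^2$. Finally,
$$
Kf_1+K^Nf_N-z'=\chi_N(Y-\chi z'),
$$
which proves \eqref{eq:claim}.
\end{proof}

\begin{remark}
For a general smooth domain with $\Omega\setminus\omega$ not compact, Theorem~\ref{thm:general} gives the order of $\log\Cost_s(\eps)$, but we have not determined the constant.
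\end{remark}

\section{Optimal multi-integral controls}
\label{sec:4}

The existence theorem of \cite{DT} assumes a bounded set of control values and a functional that is coercive in the controls. We now measure what these two restrictions cost when the aim is to approach a state $u_d$ at time $a$. Let $z=u_d-E_{\alpha,1}(a^\alpha A)u(0)$, so that $u(a)-u_d=\Phi v-z$. For $\varrho>0$, define
$$
V(z,\varrho)=\min\bigl\{\|u(a)-u_d\|:\ \|\mathfrak u_j(t)\|\le\varrho\text{ a.e., }j=1,\ldots,k\bigr\}.
$$
If $2\beta>1$, which always holds for $r=1$, define also, for $\vartheta>0$,
$$
\mathcal J(z,\vartheta)=\min\Bigl\{\|u(a)-u_d\|^2+\vartheta\sum_{j=1}^k\int_0^a\|\mathfrak u_j(t)\|^2\,dt\Bigr\}.
$$
Both minima exist. Indeed, the functionals and the constraint are convex, and minimizing sequences are bounded in a reflexive space $L^p(0,a;X)^k$ on which $u(a)$ depends continuously.

\begin{corollary}
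\label{cor:optimal}
Assume $(H_1)$--$(H_3)$.
\begin{itemize}
\item[(a)] Let $z\ne0$ be a finite combination of eigenfunctions. Then
$$
V(z,\varrho)=\varrho^{-2/\alpha+o(1)}\qquad\text{as }\varrho\to\infty.
$$
If $2\beta>1$, then $\mathcal J(z,\vartheta)=\vartheta^{2/(2+\alpha)+o(1)}$ as $\vartheta\to0$. With neither a bound nor a penalty, the infimum of $\|u(a)-u_d\|$ is zero and is not attained.
\item[(b)] For every $s>0$, as $\varrho\to\infty$,
$$
\sup_{\|z\|_{(s)}\le1}V(z,\varrho)\ge(1+o(1))
\left[\Bigl(1+\frac\alpha2\Bigr)\ell\,\frac{\log\log\varrho}{\log\varrho}\right]^s .
$$
Equality holds if $\Omega$ is a box or $\Omega\setminus\omega$ is compact.
\end{itemize}
\end{corollary}

\begin{proof}
Take $p=\infty$. By Remark~\ref{rem:reduction}(i),
\begin{equation}
\label{eq:inverse}
\Cost(z,\eps)<\varrho\ \Longrightarrow\ V(z,\varrho)\le\eps,\qquad
\Cost(z,\eps)>k\varrho\ \Longrightarrow\ V(z,\varrho)>\eps.
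\end{equation}
Theorem~\ref{thm:power} with $\eps=\varrho^{-2/\alpha\pm\eta}$, for small $\eta>0$, gives the first formula in (a).

For (b), let $c_*=(1+\alpha/2)\ell$ and $\eps=[(1\pm\eta)c_*\log\log\varrho/\log\varrho]^s$. Then $c_*H_s(\eps)\sim(\log\varrho)/(1\pm\eta)$. Combine \eqref{eq:inverse} with Theorem~\ref{thm:general} for the minus sign, and with Theorem~\ref{thm:sharp} for the plus sign.

For $\mathcal J$, take $p=2$. By Remark~\ref{rem:reduction}(i), for every $\eps>0$,
$$
\min\bigl\{\eps^2,\ \vartheta\,\Cost(z,\eps)^2/k\bigr\}\le\mathcal J(z,\vartheta)\le\eps^2+k\vartheta\,\Cost(z,\eps)^2 .
$$
Choose $\eps=\vartheta^{1/(2+\alpha)}$ and apply Theorem~\ref{thm:power}. The last assertion of (a) holds because $\Cost(z,\eps)$ is finite and tends to infinity as $\eps\to0$.
\end{proof}

\section{An example}
\label{sec:5}

Let $\Omega=(0,\pi)$, $a=1$, $\alpha=4/5$ and $p=2$, as in \cite[Section~5]{DT}. We take the linear part of the example of that paper and localize its controls:
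$$
\frac{\partial^{4/5}}{\partial t^{4/5}}\bigl[u-u_{xx}\bigr]=\gamma u_{xx}
+\int_0^t\sum_{j=1}^k1_{\omega_j}(x)\,\mathfrak u_j(\tau,x)\,d\tau,
\qquad u(t,0)=u(t,\pi)=0 .
$$
Either sign $\gamma=\pm1$ is allowed.

Suppose first that $\omega=(0,\pi)$, as in \cite{DT}. A control $v$ that is constant in time gives $\Phi v=E_{\alpha,\beta+1}(A)Kv$. The function $E_{\alpha,\beta+1}$ is positive on $\mathbb R$, because $t^\beta E_{\alpha,\beta+1}(xt^\alpha)$ is the fractional integral of order $\beta$ of $E_{\alpha,1}(xt^\alpha)$. Thus $E_{\alpha,\beta+1}(A)$ is invertible, and every $z\in D(L)$ is reached exactly, at a cost of at most $C\|Lz\|$.

Now let the $\omega_j$ be open intervals whose union has length $0<|\omega|<\pi$. By Theorem~\ref{thm:power} and Remark~\ref{rem:reduction}(ii), bringing $u(0,x)=\sin x$ to within $\eps$ of zero at time $1$ costs
$$
\eps^{-2/5+o(1)},
$$
however short the uncontrolled part is. By Corollary~\ref{cor:optimal}, optimal multi-integral controls bounded by $\varrho$ leave an error of $\varrho^{-5/2+o(1)}$. For the unit ball of $H^1_0(0,\pi)$, Theorem~\ref{thm:sharp} gives
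$$
\log\Cost_1(\eps)\sim\frac{7\ell}{5}\cdot\frac1\eps\log\frac1\eps .
$$

This formula also determines the best placement of the controls. The complement of $\omega$ has at most two end gaps, each of length at most $\ell$, and at most $k-1$ inner gaps, each of length at most $2\ell$. Hence $\ell\ge(\pi-|\omega|)/(2k)$. Equality holds for intervals of equal length centred at the points $(2j-1)\pi/(2k)$. Among all placements of $k$ intervals with given $|\omega|$, the smallest coefficient of $\eps^{-1}\log(1/\eps)$ is therefore
$$
\frac{7(\pi-|\omega|)}{10k}.
$$

\end{document}
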